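\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Leak}{\mathrm{Leak}}
\newcommand{\CP}{\mathcal{C}^*}
\newcommand{\proto}{\mathcal{M}}

\title{Minimal Disclosure by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We revisit the critical points protocol of Dong, Hartline and
  Vijayaraghavan for multi-party classification in e-discovery. Their
  main theorem states that on linearly separable data the protocol is
  correct, minimal, computationally efficient and truthful. We give a
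  short, self-contained proof of the full theorem. Its one geometric step
  consists of writing down a classifier and checking its signs by
  completing a square. The proof uses no polyhedra, no duality and no
  general position argument.
\end{abstract}

\section{Introduction}

This paper concerns the verification of document production in a lawsuit.
A defendant, Alice, holds a collection of documents, and a plaintiff, Bob,
is entitled to those that are responsive to his request. Bob does not want
to take Alice's word that she has produced all of them. Alice does not
want to show him the rest. \citet{DHV-22} model the documents as points,
with responsive documents positive and the others negative, and ask for a
protocol with four properties:
\begin{enumerate}
\item (Correct) No report by Alice keeps a positive point from Bob.
\item (Minimal) When Alice is honest, Bob sees no more negative points
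  than necessary.
\item (Computationally Efficient) The protocol runs in polynomial time.
\item (Truthful) Alice cannot reduce what Bob sees by lying.
\end{enumerate}

Their {\em critical points protocol} uses a trusted third party, Trent,
who holds all the points but cannot label them. A negative point is
{\em critical} if the data stay linearly separable when its label alone is
flipped. Trent shows Bob the points that Alice calls positive, together
with the points that are critical under her report. Once these have been
labeled correctly, he also releases every point that could still be
positive. The main theorem of \citet[Theorem~6]{DHV-22} is that this
protocol has all four properties on linearly separable data.

The difficulty lies in showing that nothing further is released when Alice
is honest. Criticality tests one point at a time, so one must exclude a
classifier that turns several negative points positive at once, none of
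them critical. We do this with a formula. Let $f$ be an affine function
that gives the true labels, and let $g$ be one that gives the competing
labels, multiplied by a large constant. Among the disputed points, let $z$
maximize $(g(z)+\|z\|^2)/|f(z)|$, and call the maximum $t$. Then
\[
  h(x) \;=\; t f(x) + g(x) + \|x\|^2 - \|x-z\|^2
\]
is affine, and the classifier that accepts when $h(x)\ge 0$ flips $z$ and
nothing else. So $z$ is critical. (See Section~\ref{sec:cpp} for the
formal statements and the complete proof, and Section~\ref{sec:kernel} for
kernel classifiers.)

\paragraph{Related Work.}
The model, the protocol and the guarantees proved here are due to
\citet{DHV-22}. So are the outline of the deduction of
Theorem~\ref{thm:main} from Theorem~\ref{thm:leak} and the
indistinguishability idea behind Theorem~\ref{thm:lower}. Our contribution
is the proof of the geometric step. For that step they construct a
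polyhedron of safe points and identify its vertices with the critical
points. This takes five lemmas and a corollary (their results 8--13), and
relies on the fundamental theorem of linear programming, the finite
generation of polyhedral cones, and linear programming duality.

The geometric fact itself, Lemma~\ref{lem:one} below, is classical in
other language. It is a one-sided form of the statement that a threshold
function is specified by its essential points; see \citet{Cover-65},
\citet{ABS-95}, and the account of Zuev's work in \citet{Anthony-26}. We
know of two standard proofs, both set in the arrangement of hyperplanes
that the data define in the space of classifiers. The first shows that a
chamber is determined by its facets, and then that crossing a facet flips
exactly one label. A recent complete version is
\citet[Lemmas 2.1--2.3, 3.1, 3.2 and Theorem 3.3]{Anthony-26}.

The second proof is the shortest we know of and the closest to ours. It
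follows a segment from one classifier to the other and stops at the first
label that changes. This is how one shows that the chambers form a partial
cube \citep[see][Section~3]{Eppstein-06}, and it is the ray shooting idea
of \citet{Clarkson-94}. Several labels may change at the same moment,
however. To rule this out, one checks that distinct points give distinct
hyperplanes, shows that the starting points with a tie lie in finitely
many proper subspaces, and uses the fact that such subspaces cannot cover
an open chamber. The facet proof cited above uses this covering fact too.
We keep the combination $tf+g$ from the segment argument and remove those
three steps, along with the arrangement. Any $f$ and any maximizer $z$
will do, because $\|x-z\|^2>0$ for $x\ne z$. The term
$\|x\|^2-\|x-z\|^2$ is also borrowed: it is the tangent plane to the
paraboloid, familiar from the lifting of Voronoi diagrams \citep{ES-86}.

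Later work on e-discovery varies the model. \citet{DHSV-24} study data
that are not separable. \citet{BS-25} treat arbitrary hypothesis classes
with a modified protocol that discards negative points one after another.
Their analysis is short, but it concerns that modified protocol and bounds
disclosure by a worst-case parameter of the class. It does not give the
minimality on every instance that is at issue here.

\section{Critical Points Protocol: Model, Guarantees and Proof}
\label{sec:cpp}

Alice's data form a finite set $S\subset\R^n$, divided into positive and
negative points as $S=S_+\sqcup S_-$. For statements about running time
the coordinates are rational. It is convenient to describe a linear
classifier by the subset of $S$ that it labels positive.

\begin{definition}
  A set $P\subseteq S$ is {\em separable} if some affine function
  $f(x)=d\cdot x-c$ is positive on $P$ and negative on $S\setminus P$. We
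  call $f$ a {\em separator} of $P$.
\end{definition}

For every affine $h$, the sets $\{x\in S: h(x)\ge0\}$ and
$\{x\in S: h(x)>0\}$ are separable: since $S$ is finite, it suffices to
add or subtract a small constant. The separable sets are therefore exactly
the positive sets of linear classifiers, whichever label is given to
points on the hyperplane. The next two definitions are those of
\citet{DHV-22}, expressed in these terms.

\begin{definition}
  Let $A_+,A_-\subseteq S$ be disjoint. A separable set $Q$ is
  {\em consistent} with $(A_+,A_-)$ if $A_+\subseteq Q$ and
  $Q\cap A_-=\emptyset$. The set $\Leak(A_+,A_-)$ is the union of $A_-$
  and all separable sets consistent with $(A_+,A_-)$.
\end{definition}

\begin{definition}
  The {\em critical points} of a separable set $A_+$ are
  \begin{align*}
    \CP(A_+)
    &=\{z\in S\setminus A_+ :
        z\in\Leak(A_+,\,S\setminus(A_+\cup\{z\}))\}\\
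    &=\{z\in S\setminus A_+ : A_+\cup\{z\}\text{ is separable}\}.
  \end{align*}
\end{definition}

The two lines agree because $A_+\cup\{z\}$ is the only candidate for a
consistent set that contains $z$.

\begin{algorithm}
\caption{Critical Points Protocol \citep{DHV-22}}\label{alg:cpp}
\begin{algorithmic}[1]
\State Trent receives $S$ from Alice, with her report $A_+\subseteq S$ of
  the positives.
\State If $A_+$ is not separable, Trent gives Bob all of $S$ and stops.
  \label{step:all}
\State Otherwise Trent gives Bob $A_+\cup\CP(A_+)$. \label{step:first}
\State Bob labels these points, and the court settles any conflict with
  Alice's report. This divides them into $A'_+\subseteq S_+$ and
  $A'_-\subseteq S_-$.
\State Trent gives Bob $\Leak(A'_+,A'_-)$. \label{step:leak}
\end{algorithmic}
\end{algorithm}

Write $\proto(A_+,S_+)$ for the set of all points that Bob receives in
Algorithm~\ref{alg:cpp} when Alice reports $A_+$ and the true positives
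are $S_+$.

\begin{theorem}[{\citealp[Theorem~6]{DHV-22}}]\label{thm:main}
  If $S_+$ is separable, then the critical points protocol has the
  following properties, for every report $A_+\subseteq S$.
  \begin{enumerate}
  \item (Correct) $\proto(A_+,S_+)\supseteq S_+$.
  \item (Minimal) $\proto(A_+,S_+)\supseteq S_+\cup\CP(S_+)$, with
    equality when $A_+=S_+$.
  \item (Computationally Efficient) The protocol runs in polynomial time.
  \item (Truthful) $\proto(S_+,S_+)\subseteq\proto(A_+,S_+)$.
  \end{enumerate}
\end{theorem}

Section~\ref{sec:lower} shows that no other correct protocol discloses
less.

\begin{proof}
Properties (1), (2) and (4) are immediate from the first two claims below,
and property (3) from the third.
\begin{enumerate}
\item {\em Every report discloses $S_+\cup\CP(S_+)$.}

  If the protocol stops at Step~\ref{step:all}, Bob has everything.
  Otherwise he receives $\Leak(A'_+,A'_-)$. This contains $S_+$, which is
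  consistent with $(A'_+,A'_-)$. It also contains each $z\in\CP(S_+)$,
  since either $z\in A'_-$ or $S_+\cup\{z\}$ is consistent as well.

\item {\em The report $S_+$ discloses nothing else.}

  Here Step~\ref{step:first} discloses $S_+\cup\CP(S_+)$, and
  Step~\ref{step:leak} discloses $\Leak(S_+,\CP(S_+))$. These sets are
  equal by Theorem~\ref{thm:leak}, proved below.

\item {\em Trent needs at most $2|S|+1$ linear programs, and the other
  parties only label points.}

  By rescaling, some separable set is consistent with a pair $(X,Y)$ if
  and only if the system
  \begin{equation}\label{eq:lp}
    d\cdot x-c\ge 1\quad(x\in X),\qquad d\cdot y-c\le-1\quad(y\in Y)
  \end{equation}
  has a solution $(d,c)$. Feasibility of a system of rational linear
  inequalities can be decided in polynomial time \citep{Khachiyan-79}.
  Step~\ref{step:all} is one such test. Step~\ref{step:first} tests the
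  separability of $A_+\cup\{z\}$ for each $z\in S\setminus A_+$.
  Step~\ref{step:leak} tests the pair $(A'_+\cup\{z\},A'_-)$ for each
  $z\in S\setminus A'_-$. \qedhere
\end{enumerate}
\end{proof}

It remains to prove the identity used in the second claim.

\begin{theorem}[{\citealp[Theorem~7]{DHV-22}}]\label{thm:leak}
  Every separable $P\subseteq S$ satisfies $\Leak(P,\CP(P))=P\cup\CP(P)$.
\end{theorem}

We show that any larger separable set contains a critical point of $P$.

\begin{lemma}\label{lem:one}
  If $P\subsetneq Q$ are separable subsets of $S$, then $P\cup\{z\}$ is
  separable for some $z\in Q\setminus P$.
\end{lemma}

\begin{proof}
Let $f$ and $g$ be separators of $P$ and $Q$. Multiply $g$ by a large
positive constant so that
\begin{equation}\label{eq:scale}
  |g(x)|>\bigl|2x\cdot y-\|y\|^2\bigr|\qquad\text{for all }x,y\in S.
\end{equation}
On $Q\setminus P$ we have $f<0<g$, so
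\[
  t=\max_{x\in Q\setminus P}\frac{g(x)+\|x\|^2}{-f(x)}
\]
is positive. Let $z$ be any maximizer, and define the affine function
\[
  h(x)=tf(x)+g(x)+2x\cdot z-\|z\|^2 .
\]
Both $f$ and $g$ are positive on $P$ and negative on $S\setminus Q$, and
by \eqref{eq:scale} so is $h$. For $x\in Q\setminus P$, complete the
square:
\[
  h(x)=\bigl[\,tf(x)+g(x)+\|x\|^2\,\bigr]-\|x-z\|^2 .
\]
By the choice of $t$ and $z$, the bracket is at most zero and vanishes at
$z$. Hence $h(z)=0$, and $h<0$ on the rest of $Q\setminus P$. Thus
$P\cup\{z\}=\{x\in S:h(x)\ge0\}$, which is separable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leak}]
By Lemma~\ref{lem:one}, every separable $Q\supsetneq P$ meets $\CP(P)$. So
$P$ is the one and only separable set consistent with $(P,\CP(P))$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. A small example shows
what the square accomplishes. Let $P=\{(0,1)\}$, let $Q=S$ consist of this
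point and $(-1,0),(0,0),(1,0)$, and take $f(x)=2x_2-1$ and $g(x)=4$. Every
combination of $f$ and $g$ is constant on the three negative points. The
segment from $f$ to $g$ therefore flips them together, although the middle
one is not critical. The ratios in the proof are $5,4,5$. Choosing
$z=(1,0)$ gives $h(x)=2x_1+10x_2-2$, which equals $8$ on $P$ and $-4,-2,0$
on the three negative points. The other maximizer works equally well.

\subsection{Minimality Among Correct Protocols}
\label{sec:lower}

We now compare with arbitrary protocols, which may have many rounds. As in
\citet[Section~2.2]{DHV-22}, the course of a protocol depends only on $S$,
Alice's messages, and the true labels of the points disclosed so far. It
is correct if it discloses all positive points on every separable
instance, whatever messages Alice sends. Since a critical point can be
flipped alone, the comparison needs no revelation principle.

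\begin{theorem}[{\citealp[Theorem~17]{DHV-22}}]\label{thm:lower}
  If $S_+$ is separable, every execution of a correct protocol discloses
  $S_+\cup\CP(S_+)$.
\end{theorem}

\begin{proof}
Correctness gives $S_+$. Suppose some execution never discloses
$z\in\CP(S_+)$. Change the true positives to the separable set
$S_+\cup\{z\}$, and let Alice send the same messages. The one label that
has changed is never consulted, so the execution is the same step by step.
It now withholds the positive point $z$, contradicting correctness.
\end{proof}

\section{Extension to Kernel Classifiers}
\label{sec:kernel}

The kernel version of these guarantees \citep[Section~4]{DHV-22} follows
as well. Let $\psi$ map documents into a real Hilbert space, with kernel
$K(x,y)=\langle\psi(x),\psi(y)\rangle$. We take the values of $K$ on $S$
to be rational and computable in polynomial time. As before, distinct
documents are represented by distinct points, so $\psi$ is injective on
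$S$.

\begin{corollary}
  Theorems~\ref{thm:main} and~\ref{thm:lower} hold for the classifiers
  $x\mapsto\mathrm{sign}(\langle d,\psi(x)\rangle-c)$.
\end{corollary}

\begin{proof}
Projecting $d$ onto the span of $\psi(S)$ changes no value on $S$, so we
may apply the preceding results to $\psi(S)$ in this finite-dimensional
space. Writing $d=\sum_{s\in S}\alpha_s\psi(s)$ gives
$\langle d,\psi(x)\rangle=\sum_{s\in S}\alpha_sK(s,x)$. Each test
\eqref{eq:lp} thus becomes a rational linear program in $(\alpha,c)$.
\end{proof}

\section{Discussion and Open Questions}

We have derived the guarantees of the critical points protocol from one
explicit classifier. Apart from running time, linearity enters only
through Lemma~\ref{lem:one}. For any other hypothesis class, the
conclusion of that lemma is exactly what Theorem~\ref{thm:leak} requires.
It is sufficient by the proof above. It is necessary because a positive
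set $Q\supsetneq P$ that avoids $\CP(P)$ is leaked in full. This is a
one-sided counterpart of the equivalence between shortest-path closure and
teaching by essential points due to \citet{DFSZ-14}.

The property can fail for general classes, as \citet{BS-25} point out. It
would be useful to know which other classes used in document review have
it, and whether an approximate version gives guarantees on every instance
when the data are only nearly separable.

\end{document}
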